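\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}

\title{Symmetry Suffices:\\ High-Dimensional Estimation under Realizable Contamination\\ without a Parametric Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the realizable $\eps$-contamination model, each sample is deleted with a probability that depends arbitrarily on its value but is at most $\eps$. The mean of a Gaussian can be estimated consistently in this model, while the mean of a general subgaussian distribution cannot. Diakonikolas, Kane and Pittas asked which other families admit consistent estimation.

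We show that central symmetry can replace all knowledge of the shape of the distribution. For every symmetric distribution on $\R^d$ whose $q$-th directional moments are at most $\sigma^q$, we estimate the center to error $O(\sigma((1-\eps)^{-1/q}-1))$. For constant $\eps\le 1/2$ this is $O(\sigma\eps/q)$, using $d^{O(q)}$ samples and time. The error is optimal for every $\eps<1$ even with unlimited data, and the moment bound need not have a sum-of-squares certificate. Hence a class of symmetric distributions defined by moment bounds $\sigma_q$ admits consistent estimation if and only if $\liminf\sigma_q/q=0$, and then it does so in polynomial time for each fixed accuracy. The algorithm extends to linear regression and to the shift between two arbitrary unknown distributions.

For heavier tails the center is not identifiable, but we show that the ambiguity is only polynomial. Under bounded covariance alone, for each fixed accuracy, $\mathrm{poly}(d)$ samples narrow the center down to $\mathrm{poly}(d)$ candidates. Without symmetry, $2^{\Omega(d)}$ candidates are needed.
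\end{abstract}

\section{Introduction}

Whether an observation is recorded often depends on its value. If this dependence is unrestricted, even the mean of the population is unidentifiable. If it is assumed away, a small violation causes a bias that no amount of data removes. Ma, Verchand, Berrett, Wang and Samworth \cite{MVB} introduced the following model between these two extremes.

\begin{definition}[Realizable $\eps$-contamination]\label{def:model}
Let $\eps\in(0,1)$ and let $P$ be a distribution. An adversary picks a measurable function $\pi$ with values in $[1-\eps,1]$. A sample from the resulting $\eps$-corrupted version of $P$ is obtained by drawing $x\sim P$, revealing it with probability $\pi(x)$, and returning the symbol $\perp$ otherwise.
\end{definition}

Throughout we write
\[
L:=\log\frac1{1-\eps},
\]
so that $L\ge\eps$, and $L\le2\eps$ when $\eps\le1/2$.

The striking feature of this model is that the bias can be driven to zero when $P=\mathcal N(\mu,I_d)$ \cite{MVB}. The cost of doing so is now understood. For constant $\eps$, error $\delta$ takes $d\,e^{\Theta(1/\delta^2)}$ samples \cite{VPHK}. Efficient algorithms use $d^{O(1/\delta^2)}$ samples, which is essentially necessary in the Statistical Query (SQ) model \cite{DKP,VPHK}.

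These estimators compare the far tails or the high moments of the data with their exact Gaussian values. Such knowledge is rarely available, and it cannot simply be replaced by a tail bound or a shape constraint \cite{MVB}. For example, let $\phi$ be the standard Gaussian density and consider
\begin{equation}\label{eq:example}
\phi(x)\big(1+\tfrac{\eps}{4}\sin\ip{u,x}\big),\qquad \|u\|_2=1 .
\end{equation}
These densities are smooth and strongly log-concave, with covariance at most $I_d$. Their means fill a sphere of radius $\eps/(4\sqrt e)$, yet the adversary can thin every one of them to $(1-\eps/4)\phi$. This motivates the question with which Diakonikolas, Kane and Pittas \cite{DKP} close their paper, together with its algorithmic counterpart:
\begin{center}
\emph{For which families of distributions can the bias of realizable contamination be removed,\\ and when can this be done in polynomial time?}
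\end{center}
We show that neither Gaussianity nor any parametric form is needed. For centrally symmetric distributions of unknown shape, we determine the optimal error under every moment condition and attain it efficiently. We also bound the ambiguity that remains when the tails are too heavy for consistency.

\subsection{Our Results}

A distribution $P$ on $\R^d$ is \emph{symmetric about $\mu$} if $X-\mu$ and $\mu-X$ have the same law for $X\sim P$. For a distribution with mean $\mu$, let
\[
\sigma_q(P):=\sup_{\|v\|_2=1}\big(\E|\ip{v,X-\mu}|^q\big)^{1/q}.
\]

\begin{theorem}[Algorithmic result]\label{thm:main}
Let $\eps\in(0,1)$, $\sigma>0$, and let $q\ge4$ be an integer. There is an algorithm that, given $\eps,\sigma,q$ and $n=(2d)^{O(q)}/(\eps^2(1-\eps))$ samples from an $\eps$-corrupted version of any distribution $P$ that is symmetric about $\mu$ and has $\sigma_q(P)\le\sigma$, runs in time $\mathrm{poly}(n)$ and with probability at least $0.9$ returns $\widehat\mu$ with
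\[
\|\widehat\mu-\mu\|_2\lesssim\sigma\,(e^{L/q}-1).
\]
In particular, the error is $O(\sigma L/q)$ when $q\ge L$.
\end{theorem}

The factor $1/q$ is what yields consistency. The theorem does not require a density, independent coordinates, or a known covariance. It also does not require the moment bound to have a sum-of-squares certificate, which is the usual route to exploiting higher moments efficiently \cite{HL18,KSS}.

Our second result shows that this error is optimal for every moment class, and for every individual log-concave distribution.

\begin{theorem}[Limits of identification]\label{thm:lower}
Let $\eps\in(0,1)$. The following hold for every estimator and every sample size.
\begin{enumerate}
\item[(a)] Let $(s_q)_{q\ge4}$ be numbers in $(0,\infty]$, not all infinite, and let $\delta^*=\inf_q s_q(e^{L/q}-1)$. On some $\eps$-corrupted symmetric $P$ with $\sigma_q(P)\le s_q$ for all $q$, the error is at least $\delta^*/4$ with probability at least $1/2$.
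\item[(b)] Let $P$ be symmetric with a log-concave density, and let $\kappa=\limsup_q\sigma_q(P)/q$. On some $\eps$-corrupted translate of $P$, the error is at least $L\kappa/2$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} gives error $O(\delta)$ for every $\delta>\delta^*$, and $\delta^*=0$ exactly when $\liminf s_q/q=0$. We therefore obtain a dichotomy. Its last part follows by taking $q=\Theta(1+k)$.

\begin{corollary}\label{cor:dichotomy}
The class in Theorem~\ref{thm:lower}(a) admits estimation to arbitrarily small error if and only if $\liminf s_q/q=0$. In that case every fixed accuracy is achievable with $\mathrm{poly}(d)$ samples and time. For symmetric subgaussian distributions ($s_q=\sqrt q$), error $\delta\le\sqrt L$ is achievable with $(2d)^{O(1+k)}/\eps^2$ samples, where $k=L^2/\delta^2$, in time polynomial in the sample size.
\end{corollary}

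The entire symmetric subgaussian class thus has the same exponent $O(k)$ as the spherical Gaussian. For the latter, the algorithm of \cite{DKP} uses $(kd)^{O(k)}/\eps^2$ samples, and its runtime has a factor that is doubly exponential in $k$. The algorithm of \cite{VPHK} runs in sample-polynomial time for small constant $\eps$.

Since Gaussians have $\sigma_q\le\sqrt q$, the SQ lower bound of \cite{DKP} shows that for $\eps\le1/2$ no efficient SQ algorithm improves the exponent $O(q)$ of Theorem~\ref{thm:main} by more than a factor $O(\log q)$. Appendix~\ref{app:samples} shows that $d\,e^{O(q)}/\eps^2$ samples suffice if time is unlimited.

Theorem~\ref{thm:main} also applies to problems in which no symmetry is assumed.

\begin{corollary}[Shifts of an arbitrary distribution]\label{cor:shift}
Let $P$ be any unknown distribution with $\sigma_q(P)\le\sigma$, where $q\ge\max(4,L)$. Suppose that $P$ and its translate by $\mu$ are $\eps$-corrupted by two possibly different adversaries. Then $\mu$ can be estimated to error $O(\sigma L/q)$ from $(2d)^{O(q)}/\eps^2$ samples of each, in sample-polynomial time.
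\end{corollary}

To see this, subtract a sample of the first distribution from an independent sample of the second. The difference is symmetric about $\mu$ and has $\sigma_q\le2\sigma$. Conditionally on its value, it is visible with probability at least $e^{-2L}$. The corollary covers location families whose base distribution can be sampled, as well as constant multivariate treatment effects under bounded hidden confounding. Theorem~\ref{thm:reg} below extends the algorithm to linear regression.

Our third result concerns tails that are too heavy for consistency. In \eqref{eq:example}, a list must have $2^{\Omega(d)}$ entries to contain a point within $\eps/20$ of the mean. Symmetry makes the list polynomial, with no assumption beyond bounded covariance.

\begin{theorem}[Heavy tails]\label{thm:list}
Let $\eps\le1/2$ and $K\ge2$. There are $N=(d\,e^{K^2})^{O(K^4\log K)}$ and an estimator with the following guarantee. Given $\mathrm{poly}(N/\eps)$ samples from an $\eps$-corrupted version of any distribution that is symmetric about $\mu$ and has covariance at most $I_d$, with probability at least $0.9$ it outputs at most $N$ points, one of which is within $\eps/K$ of $\mu$. Conversely, for $K\ge7$ and $d\ge K^4$, any such estimator needs lists of size $d^{\Omega(K^2)}$, whatever its sample size.
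\end{theorem}

Once the list is known, $O(K^2\log N/\eps^2)$ uncorrupted samples select a point with error $O(\eps/K)$, by a median-of-means tournament along the lines joining pairs of candidates. For fixed $\eps$ and $K$, a validation sample of size $O(\log d)$ is therefore enough. The estimator of Theorem~\ref{thm:list} is not computationally efficient.

\subsection{Our Techniques}

\paragraph{Algorithmic result} The visible part $Q=\pi P$ of the distribution, reflected through $\mu$, is at most $e^LQ$. If the same holds for a second point $\theta$, composing the two reflections shows that translating $Q$ by $2(\theta-\mu)$ increases it by at most a factor $e^{2L}$. On the other hand, a translation by $s\le\sigma$ multiplies a suitable $q$-th moment by $e^{\Omega(qs/\sigma)}$. Together these force $s\lesssim\sigma L/q$.

The obstacle to an algorithm is that moments must be controlled in all directions at once, which is intractable in general. We never certify that the moments are small. We only certify that the moments of the reflected data are at most $e^L$ times those of the data. At $\theta=\mu$, the difference of the two moment polynomials is an integral of even powers of linear forms against a \emph{nonnegative} measure, so it is a sum of squares for every distribution. The constraint is also convex in $\theta$. The sharp bound on $\sigma_q$ enters only the analysis, along the single direction $\widehat\mu-\mu$.

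\paragraph{Heavy tails} If many points are plausible centers, then many translations change the distribution only slightly. For a heavy-tailed distribution, a long translation can be cheap in some directions, as the coordinate axes are for a product of Laplace distributions. We show that this cannot happen for a family of translations that is well spread out. After Gaussian smoothing, such a family has average Kullback--Leibler cost quadratic in its length, just as for a Gaussian. The proof bounds the deviation from the Gaussian cost by an anisotropic Sobolev duality, and uses only the covariance of the distribution. A density increment argument then finds a spread-out family among the differences of any sufficiently large polynomial number of separated points.

\section{Preliminaries}

\paragraph{Basic notation} We write $\|\cdot\|_2$ for the Euclidean norm of a vector or tensor, and $\|U\|_{L^r}=(\E|U|^r)^{1/r}$ for a random variable $U$. The symbols $\lesssim$, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. The visible part $Q=\pi P$ determines the corrupted distribution, and it can be any measure with $e^{-L}P\le Q\le P$. Given $n$ samples, $I\subseteq[n]$ denotes the set of visible ones, and $\widehat Q=\frac1n\sum_{i\in I}\delta_{x_i}$. We write $Q(f)$ for $\int f\,dQ$.

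\begin{fact}\label{fact:confuse}
If $e^{-L}P\le P'\le e^LP$, then $P$ and $P'$ have a common $\eps$-corrupted version, with visible part $\min(P,P')$.
\end{fact}

\paragraph{Sums of squares} For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares. This relation is transitive and is preserved by linear substitutions. Let $r$ be even. Writing degree-$r$ forms as quadratic forms in $\xi^{\otimes r/2}$ gives, for every order-$r$ tensor $E$ and every matrix $S$,
\begin{equation}\label{eq:sos}
\pm\ip{E,\xi^{\otimes r}}\preceq\|E\|_2\|\xi\|_2^r,\qquad \|S\xi\|_2^r\preceq\|S\|_\op^r\|\xi\|_2^r .
\end{equation}
A degree-$r$ \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $r$ that has $\pE1=1$ and is nonnegative on squares. For every affine function $\ell$,
\begin{equation}\label{eq:jensen}
(\pE\,\ell)^r\le\pE[\ell^r].
\end{equation}
Indeed, with $c=\pE\,\ell$, the univariate polynomial $t^r-c^r-rc^{r-1}(t-c)$ is nonnegative and hence a sum of squares. As is customary, we do not track bit precision in convex programs.

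\section{Limits of Identification: Proof of Theorem~\ref{thm:lower}}

In each part we find two admissible distributions that satisfy Fact~\ref{fact:confuse} and whose centers are at least twice the claimed error apart.

\paragraph{Part (a)} Assume $\delta:=\delta^*/4>0$. Let $J$ be integer-valued with $\Pr[J=j]\propto e^{-L|j|}$, and let $P_\pm$ be the law of $(\pm\delta+2\delta J)e_1$. Both laws are supported on the odd multiples of $\delta e_1$, where their ratio is $e^{\pm L}$, and they are symmetric about $\pm\delta e_1$. For $j\ge1$ we have $\Pr[|J|\ge j]\le2e^{-Lj}$. Minkowski's inequality applied to $|J|=\sum_{j\ge1}\mathbf 1\{|J|\ge j\}$ gives
\[
\sigma_q(P_\pm)=2\delta\|J\|_{L^q}\le4\delta\sum_{j\ge1}e^{-Lj/q}=\frac{\delta^*}{e^{L/q}-1}\le s_q .
\]

\paragraph{Part (b)} Assume $\kappa>0$. Center $P$ at the origin and write its density as $e^{-V}$, with $V$ convex and lower semicontinuous. Log-concave densities decay exponentially, so the symmetric convex set $D=\{u:\E e^{\ip{u,X}}<\infty\}$ contains a ball around $0$. Let $\lambda$ be the supremum of the radii of such balls.

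For $\lambda'<\lambda$, the moment generating function is continuous on the sphere of radius $\lambda'$, and hence bounded there by some $A$. Thus $\sigma_q(P)^q\le2A\,q!/\lambda'^q$. It follows that $\kappa\le1/\lambda$, and in particular $\lambda$ is finite. A supporting hyperplane of $D$ at a boundary point of norm $\lambda$ gives a unit vector $w$ with $|\ip{u,w}|\le\lambda$ for all $u\in D$.

The function $V$ is the supremum of its affine minorants $\ip{u,x}-c$. For any such minorant and any $t\in(0,1)$,
\[
\int e^{t\ip{u,x}-V(x)}dx\le e^{tc}\int e^{-(1-t)V(x)}dx<\infty .
\]
So $tu\in D$, and letting $t\to1$ gives $|\ip{u,w}|\le\lambda$. Therefore $V(x+sw)\le V(x)+\lambda|s|$ for all $x$ and $s$. Fact~\ref{fact:confuse} now applies to $P$ and its translate by $(L/\lambda)w$, and $L/\lambda\ge L\kappa$. \qed

\section{Efficient Estimation: Proof of Theorem~\ref{thm:main}}

We prove a more general statement about linear regression. The noise may depend on the covariates, and the adversary may inspect both the covariates and the response.

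\begin{theorem}[Regression]\label{thm:reg}
Let $r\ge\max(2,L)$ be even. Let $Y=\Theta X+Z$ with $X\in\R^p$ and $Z\in\R^d$, where $(X,Z)$ and $(X,-Z)$ have the same law. Suppose that
\[
\|\ip{b,X}\|_{L^r}\ge\|b\|_2\quad\text{for all }b\in\R^p,\qquad \E\|(X,Z)\|_2^{2r}\le R^{2r}.
\]
Given $\eps,r,R$, Algorithm~\ref{alg} draws $n=(2R)^{O(r)}/\eps^2$ samples from an $\eps$-corrupted version of the law of $(X,Y)$ and runs in time $\mathrm{poly}(n,(2pd)^r)$. With probability at least $0.9$, its output satisfies, for all unit $v\in\R^d$,
\[
\|(\widehat\Theta-\Theta)^\top v\|_2\le\|\ip{v,(\widehat\Theta-\Theta)X}\|_{L^r}\lesssim\frac Lr\max\big(1,\|\ip{v,Z}\|_{L^r}\big).
\]
\end{theorem}

We first deduce Theorem~\ref{thm:main}. Rescale so that $\sigma=1$, and let $r=2\lfloor q/4\rfloor\in[q/4,q/2]$.

If $r\ge L$, apply Theorem~\ref{thm:reg} with the constant covariate $X=1$ and $\Theta=\mu$. By Minkowski's inequality we may take $R=\sqrt{1+d}$. The error is $O(L/q)$, and $L/q\le e^{L/q}-1$.

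If $r<L$, return the average of the visible samples. Their law is at most $e^LP$, so their $q$-th directional moments about $\mu$ are at most $e^L$. Their mean is therefore within $e^{L/q}$ of $\mu$, and their total variance is at most $d\,e^{2L/q}$. By Chebyshev's inequality, $O(d/(1-\eps))$ samples give error at most $2e^{L/q}$. Since $L/q>1/4$, this is at most $10(e^{L/q}-1)$.

\subsection{Structural Lemmas}

The first lemma says that a shift increases some high moment.

\begin{lemma}\label{lem:shift}
Let $U,V\in L^r$ be real random variables such that $(U,V)$ and $(U,-V)$ have the same law and $\|U\|_{L^r}=1$. Let $g(t)=\|tU+V\|_{L^r}$. Then $g(t)\ge t$ for all $t\ge0$. Moreover, if $t>0$, $t\ge2\|V\|_{L^r}$ and $s\ge0$, then
\[
g(t+s)\ge\Big(1+\frac s{2t}\Big)g(t).
\]
\end{lemma}

\begin{proof}
The triangle inequality for $2tU=(tU+V)+(tU-V)$ gives $g(t)\ge t$. Hence $g(0)\le t/2\le g(t)/2$. Since $g$ is convex, $g(t+s)-g(t)\ge\frac st(g(t)-g(0))\ge\frac s{2t}g(t)$.
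\end{proof}

The second lemma says that deletion preserves moment polynomials up to a factor $e^L$ in the sum-of-squares order. For $\xi=(b,v)\in\R^{p+d}$, define
\[
M(b,v)=\E\big(\ip{b,X}+\ip{v,Z}\big)^r,\qquad F(b,v)=\frac1n\sum_{i\in I}\big(\ip{b,X_i}+\ip{v,Z_i}\big)^r .
\]
The symmetry assumption gives $M(b,v)=M(b,-v)$.

\begin{lemma}\label{lem:sandwich}
If $n\ge40R^{2r}/\eta^2$, then with probability at least $0.95$,
\begin{equation}\label{eq:sandwich}
e^{-L}M(\xi)-\eta\|\xi\|_2^r\ \preceq\ F(\xi)\ \preceq\ M(\xi)+\eta\|\xi\|_2^r .
\end{equation}
\end{lemma}

\begin{proof}
Let $W_i=(X_i,Z_i)$. Generate the deletions from independent uniform variables $u_i\in[0,1]$, with $i\in I$ when $u_i\le\pi(X_i,Y_i)$. Then $I$ contains $I_0=\{i:u_i\le e^{-L}\}$, which is independent of the $W_i$. Each $\ip{\xi,W_i}^r$ is a square, so
\[
\frac1n\sum_{i\in I_0}\ip{\xi,W_i}^r\preceq F(\xi)\preceq\frac1n\sum_{i=1}^n\ip{\xi,W_i}^r .
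\]
The coefficient tensors of the outer forms are averages of i.i.d.\ tensors, with means $e^{-L}\E W_1^{\otimes r}$ and $\E W_1^{\otimes r}$. Each average has expected squared distance at most $R^{2r}/n$ from its mean. By Markov's inequality, both distances are at most $\eta$ with probability at least $0.95$. Now apply \eqref{eq:sos}.
\end{proof}

\subsection{Algorithm Description}

The algorithm first subtracts a rough estimate. It then looks for a matrix $T$ such that reflecting each $Y_i$ through $TX_i$ increases the moment polynomial by at most a factor $e^L$, up to a small additive term.

\begin{algorithm}[h]
\caption{Estimation by moment domination}\label{alg}
\begin{algorithmic}[1]
\State Set $B=44R$, $\ \eta=\eps e^{-L}/(4(2B^2)^r)$, $\ \tau=3e^L\eta B^r$. Draw $n=\lceil40R^{2r}/\eta^2\rceil$ samples.
\State Find $\Theta_0$ with $\frac1n\sum_{i\in I}\|Y_i-\Theta_0X_i\|_2^r\le(6R)^r$. Replace each $Y_i$ by $Y_i-\Theta_0X_i$.\label{line:rough}
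\State For $(a,v)\in\R^{p+d}$ and a $d\times p$ matrix of indeterminates $T$, let
\[
H(a,v)=\frac1n\sum_{i\in I}\big(\ip{a,X_i}+\ip{v,Y_i}\big)^r,\quad
H_T(a,v)=\frac1n\sum_{i\in I}\big(\ip{a,X_i}+\ip{v,2TX_i-Y_i}\big)^r .
\]
\State Find a degree-$r$ pseudo-expectation $\pE$ over $T$ such that, as polynomials in $(a,v)$,
\begin{equation}\label{eq:sdp}
\pE[H_T(a,v)]\preceq e^LH(a,v)+\tau\|(a,v)\|_2^r .
\end{equation}
\State \textbf{return} $\widehat\Theta=\Theta_0+\pE[T]$.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Correctness}

The hypotheses force $R\ge1$. We condition on \eqref{eq:sandwich} and on the event $\frac1n\sum_i\|Z_i\|_2^r\le20R^r$. By Lemma~\ref{lem:sandwich} and Markov's inequality, both hold with probability at least $0.9$. The rest of the proof is deterministic.

\paragraph{The rough estimate} Since $20R^r\le(5R)^r$, the matrix $\Theta$ is feasible in Line~\ref{line:rough}. For a unit vector $v$, put $b=(\Theta_0-\Theta)^\top v$. The triangle inequality gives $F(b,0)\le(11R)^r$, and \eqref{eq:sandwich} gives
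\[
F(b,0)\ge(e^{-L}-\eta)\|b\|_2^r\ge\tfrac12e^{-r}\|b\|_2^r .
\]
Hence $\|\Theta_0-\Theta\|_\op\le43R$. Recentering does not change the pairs $(X_i,Z_i)$, so we may assume from now on that $\Theta_0=0$ and $\|\Theta\|_\op\le43R$.

Substitute $b=a+\Theta^\top v$. The map $(a,v)\mapsto(b,v)$ and its inverse have norm at most $B$, and
\begin{equation}\label{eq:coords}
H(a,v)=F(b,v),\qquad H_T(a,v)=F\big(b+2(T-\Theta)^\top v,\,-v\big).
\end{equation}

\paragraph{Feasibility} Using both sides of \eqref{eq:sandwich} and the symmetry of $M$,
\[
H_\Theta(a,v)=F(b,-v)\preceq M(b,v)+\eta\|(b,v)\|_2^r\preceq e^LF(b,v)+2e^L\eta\|(b,v)\|_2^r .
\]
By \eqref{eq:sos}, the last term is $\preceq\frac23\tau\|(a,v)\|_2^r$. So evaluation at $T=\Theta$ satisfies \eqref{eq:sdp}.

\paragraph{Error analysis} Let $\pE$ be any solution and let $\Delta=\widehat\Theta-\Theta$. Applying \eqref{eq:jensen} to each summand gives $H_{\widehat\Theta}(a,v)\le\pE[H_T(a,v)]$ at every real point $(a,v)$. By \eqref{eq:sdp} and \eqref{eq:coords},
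\[
F(b+2\Delta^\top v,-v)\le e^LF(b,v)+\tau B^r\|(b,v)\|_2^r\qquad\text{for all }(b,v).
\]
Write $b'=b+2\Delta^\top v$. Using \eqref{eq:sandwich} and the symmetry of $M$ again, we get
\begin{equation}\label{eq:pop}
e^{-L}M(b',v)-\eta\|(b',v)\|_2^r\le e^LM(b,v)+4e^L\eta B^{2r}\|(b,v)\|_2^r .
\end{equation}

Fix a unit vector $v$ and let $s=2\|\ip{v,\Delta X}\|_{L^r}$. We may assume $s>0$. Put $h=2\Delta^\top v/s$, so that $\|\ip{h,X}\|_{L^r}=1$ and $\|h\|_2\le1$. Let $g$ be the function of Lemma~\ref{lem:shift} for $U=\ip{h,X}$ and $V=\ip{v,Z}$, and set $t=2\max(1,\|V\|_{L^r})$. For every $t'\ge t$,
\[
M(t'h,v)=g(t')^r\qquad\text{and}\qquad\|(t'h,v)\|_2\le2t'\le2g(t').
\]
Taking $b=th$ in \eqref{eq:pop}, so that $b'=(t+s)h$, gives
\[
(e^{-L}-2^r\eta)\,g(t+s)^r\le e^L\big(1+4(2B^2)^r\eta\big)\,g(t)^r .
\]
By the choice of $\eta$, the coefficient on the left is at least $e^{-L}(1-\eps)=e^{-2L}$. The coefficient on the right is at most $e^L(1+\eps)\le e^{2L}$. Thus $g(t+s)\le e^{4L/r}g(t)$. Lemma~\ref{lem:shift} and $L\le r$ now give
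\[
s\le2t\,(e^{4L/r}-1)\lesssim tL/r,
\]
which is the second inequality of Theorem~\ref{thm:reg}. The first is the assumption on $X$.

\paragraph{Complexity} Since $L\le r$, we have $n=(2R)^{O(r)}/\eps^2$. Line~\ref{line:rough} is a convex program. Condition \eqref{eq:sdp} is a semidefinite program of size $(2pd)^{O(r)}$, whose unknowns are the values of $\pE$ on monomials and a Gram matrix. Adding the constraint $\pE\|T\|_2^r\le(\sqrt d\,B)^r$ makes the feasible region bounded and keeps $\Theta$ feasible. The unused third of $\tau$ absorbs numerical error. \qed

\section{Heavy Tails: Proof of Theorem~\ref{thm:list}}

In this section $G\sim\mathcal N(0,I_d)$, $c=1/600$, and $A$ is larger than a suitable absolute constant.

\begin{definition}
A finitely supported random vector $v\in\R^d$, symmetric about $0$, is \emph{$A$-spread} if $\|v\|_2\le A$ always, $\E\|v\|_2^2\ge A^2/32$, and
\[
\Pr\big[|\ip{v,w}|>1\big]\le\beta:=e^{-A^2}/d\qquad\text{for every $w$ with }\|w\|_2\le A .
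\]
\end{definition}

The key step is that one family of tests detects a spread translation of any distribution with small second moments.

\begin{proposition}\label{prop:test}
For every $A$-spread $v$ there are measurable functions $T_u:\R^d\to[0,1]$, indexed by the values $u$ of $v$, with the following property. For every random vector $\xi$ with $\|\E\xi\xi^\top\|_\op\le200^{-2}$, and with $v,\xi,G$ independent,
\begin{equation}\label{eq:test}
\E\,T_v(\xi+G+v)\ge e^{cA^2}\,\E\,T_v(\xi+G)+c .
\end{equation}
\end{proposition}

Spread translations arise from every large separated set.

\begin{lemma}\label{lem:extract}
Let $0<\delta\le\eps\le1$ and $J=\lfloor2A^4\log(2\eps/\delta)\rfloor+1$. Let $S$ be a set of more than $(4/\beta)^J$ points in a ball of radius $\eps$, with pairwise distances at least $\delta$. Then there are $S'\subseteq S$ and an integer $1\le m\le A/(2\delta)$ such that $v=2m(a-b)$ is $A$-spread when $a,b$ are independent and uniform on $S'$.
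\end{lemma}

We first derive the theorem from these two statements.

\subsection{The Estimator and the Lower Bound}

\paragraph{Normalization} The mean of the visible samples is within $\eps/(1-\eps)\le2\eps$ of $\mu$. So the average over a first batch of $O(d/\eps^2)$ samples is within $3\eps$ of $\mu$ with probability at least $0.95$. Subtract this average from all later samples and divide them by $400$. Now $\|\mu\|_2\le\eps$ and $\|\E XX^\top\|_\op\le200^{-2}$, and we need accuracy $2\delta$, where $\delta=\eps/(800K)$.

Let $A=CK$ for a large constant $C$, and let $\bar m=A/(2\delta)$. Then
\[
L(2\bar m+1)\le2400KA\le cA^2 .
\]
Set $N=\lfloor(4/\beta)^J\rfloor+1$, which has the size claimed in the theorem. Let $\gamma=\min(\delta,\,c\,e^{-cA^2}/(13\bar m))$, and let $\mathcal C$ be a $\gamma$-net of the ball of radius $\eps$ with at most $(3/\gamma)^d$ points.

\paragraph{The estimator} Write $\mathsf R_\theta(x)=2\theta-x$. For each $\delta$-separated $S\subseteq\mathcal C$ of size $N$, fix $S'$ and $m$ from Lemma~\ref{lem:extract}, and the corresponding tests from Proposition~\ref{prop:test}. For $a,b\in S'$ and $0\le j\le m$, define
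\[
f_j(x)=\E\,T_{2m(a-b)}\big(x+G+2j(a-b)\big).
\]
Let $\mathcal F$ consist of all the functions $f_j$ and $f_j\circ\mathsf R_a$, over all choices of $S,a,b,j$. These functions take values in $[0,1]$, and the Gaussian smoothing makes them $1$-Lipschitz. Call $\theta\in\mathcal C$ \emph{plausible} if
\[
\widehat Q(f\circ\mathsf R_\theta)\le e^L\widehat Q(f)+5\gamma\qquad\text{for all }f\in\mathcal F .
\]
The estimator outputs a maximal $\delta$-separated set of plausible points.

\paragraph{Accuracy} Fix $\theta^*\in\mathcal C$ within $\gamma$ of $\mu$. By Hoeffding's inequality, $O(\gamma^{-2}\log(2+|\mathcal F|))=\mathrm{poly}(N/\eps)$ samples ensure, with probability at least $0.95$, that $\widehat Q$ and $Q$ differ by at most $\gamma$ on $f$ and on $f\circ\mathsf R_{\theta^*}$ for all $f\in\mathcal F$. Then
\[
\widehat Q(f\circ\mathsf R_{\theta^*})\le P(f\circ\mathsf R_\mu)+3\gamma=P(f)+3\gamma\le e^L\widehat Q(f)+5\gamma .
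\]
So $\theta^*$ is plausible, and the output contains a point within $2\delta$ of $\mu$.

\paragraph{List size} Suppose that the output contains a set $S$ of $N$ points, and let $a,b\in S'$. Since $f_{j+1}=f_j\circ\mathsf R_a\circ\mathsf R_b$, the plausibility of $b$ and then of $a$ gives
\[
\widehat Q(f_{j+1})\le e^{2L}\big(\widehat Q(f_j)+10\gamma\big).
\]
Iterating $m$ times and passing from $\widehat Q$ to $P$,
\[
P(f_m)\le e^{L(2m+1)}\big(P(f_0)+12m\gamma\big)<e^{cA^2}P(f_0)+c .
\]
Averaging over $a,b$ contradicts \eqref{eq:test} for $\xi\sim P$. Hence the output has fewer than $N$ points.

\paragraph{Lower bound} Let $P_\mu$ have density proportional to $e^{-\sqrt2\|x-\mu\|_1}$, so that its covariance is $I_d$. If $\|\mu\|_1\le\eps/3$, then $e^{-L}P_\mu\le e^{-L/2}P_0\le P_\mu$. All these distributions therefore share one corrupted version.

Let $s=\lfloor K^2/37\rfloor$. By the Gilbert--Varshamov bound there are $d^{\Omega(K^2)}$ subsets of $[d]$ of size $s$ with pairwise intersections of size at most $s/2$. Their indicator vectors, scaled by $\eps/(3s)$, have $\ell_1$-norm $\eps/3$ and pairwise distances at least $\eps/(3\sqrt s)>2\eps/K$. The list must approximate each of them with probability $0.9$, and no point approximates two of them. \qed

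\subsection{Proof of Proposition~\ref{prop:test}}

The difference between the two sides of \eqref{eq:test} is affine in the law of $\xi$, which ranges over a convex set. It is also affine and weak$^*$ continuous in $(T_u)_u$, which ranges over a weak$^*$ compact convex subset of a finite power of $L^\infty(\R^d)$. Under these conditions the minimax theorem \cite{Fan} lets us exchange the maximum over tests with the infimum over laws. So it suffices to find tests for one fixed $\xi$.

\paragraph{Step 1: The divergence is quadratic} The density of $Y=\xi+G$ is $h=\phi\,e^\psi$, where
\[
\psi(y)=\log\E\,e^{\ip{y,\xi}-\|\xi\|_2^2/2},\qquad\nabla\psi(y)=\E[\xi\mid Y=y].
\]
The function $\psi$ is smooth and convex, and $\psi(y)\le\|y\|_2^2/2$. Hence $|\psi|$ grows at most quadratically and $\nabla\psi$ at most linearly. The same is true of $\bar\psi(z)=\E\,\psi(z+\xi)$ and of its gradient $\E\nabla\psi(z+\xi)$. By Jensen's inequality, for every unit vector $u$,
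\begin{equation}\label{eq:grad}
\E\ip{u,\nabla\bar\psi(G)}^2\le\E\ip{u,\E[\xi\mid Y]}^2\le200^{-2}.
\end{equation}

Let $\ell=\log h(Y)-\log h(Y+v)$. Its expectation is the Kullback--Leibler divergence of $Y+v$ from $Y$, averaged over $v$. Since $\E v=0$,
\[
\E\,\ell=\tfrac12\E\|v\|_2^2-D,\qquad D:=\E\big[\bar\psi(G+v)-\bar\psi(G)\big].
\]

To bound $D$, choose coordinates in which $\E vv^\top=\mathrm{diag}(w_1,\dots,w_d)$. Put $\lambda_i=w_i+A^2/d$ and $\Lambda=\mathrm{diag}(\lambda)$, so that $\sum_i\lambda_i\le2A^2$. Expand $\bar\psi=\sum_\alpha c_\alpha h_\alpha$ in the orthonormal Hermite basis. The generating function $e^{\ip{v,z}-\|v\|_2^2/2}=\sum_\alpha v^\alpha h_\alpha(z)/\sqrt{\alpha!}$ gives $D=\sum_{\alpha\ne0}c_\alpha\E[v^\alpha]/\sqrt{\alpha!}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
D^2\le\Big(\sum_\alpha\ip{\lambda,\alpha}c_\alpha^2\Big)\Big(\sum_{\alpha\ne0}\frac{\E[v^\alpha]^2}{\alpha!\,\ip{\lambda,\alpha}}\Big).
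\end{equation}
The first factor equals $\sum_i\lambda_i\E(\partial_i\bar\psi(G))^2$. By \eqref{eq:grad} it is at most $2A^2/200^2$.

For the second factor, let $v'$ be an independent copy of $v$ and let $k_t=\ip{v,e^{-t\Lambda}v'}$. Writing $1/\ip{\lambda,\alpha}=\int_0^\infty e^{-t\ip{\lambda,\alpha}}dt$ and using the symmetry of $v$, this factor equals
\[
\int_0^\infty\E[e^{k_t}-1]\,dt=\int_0^\infty\E[\cosh k_t-1]\,dt .
\]
We always have $|k_t|\le A^2e^{-tA^2/d}$, and $\Pr[|k_t|>1]\le\beta$ because $v$ is spread. Also $\cosh x-1\le x^2$ for $|x|\le1$, and $\cosh x-1\le|x|e^{|x|}$ for all $x$. The integral is therefore at most
\[
\int_0^\infty\Big(\sum_iw_i^2e^{-2t\lambda_i}+\beta A^2e^{-tA^2/d}e^{A^2}\Big)dt=\sum_i\frac{w_i^2}{2\lambda_i}+\beta d\,e^{A^2}\le\frac{A^2}2+1\le A^2 .
\]
Thus $|D|\le\sqrt2A^2/200\le A^2/128$. Since $\E\|v\|_2^2\ge A^2/32$, we conclude that $\E\,\ell\ge A^2/128$.

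\paragraph{Step 2: From divergence to a test} For a fixed vector $u$, Cauchy--Schwarz gives
\[
\frac{h(y-u)^2}{h(y)}\le\E_\xi\frac{\phi(y-u-\xi)^2}{\phi(y-\xi)},
\]
and the right side integrates to $e^{\|u\|_2^2}$. Hence $\E e^\ell\le e^{A^2}$, and so $\E(\ell-A^2)_+\le1$. Taking expectations in
\[
\ell\le A^2/256+A^2\,\mathbf 1\{\ell>A^2/256\}+(\ell-A^2)_+
\]
shows that $\Pr[\ell>A^2/256]\ge1/256-A^{-2}\ge2c$.

Let $T_u(y)=\mathbf 1\{h(y-u)>e^{A^2/256}h(y)\}$. Then $\E\,T_v(Y+v)\ge2c$, while $\E\,T_v(Y)\le e^{-A^2/256}\le c\,e^{-cA^2}$. This proves \eqref{eq:test}. \qed

\subsection{Proof of Lemma~\ref{lem:extract}}

Let $\vartheta=A^{-2}$. Start with $S'=S$, and let $\rho$ and $z$ be the radius and center of the smallest ball containing $S'$. While some ball of radius $\rho\sqrt{1-\vartheta^2}$ contains more than a $\beta/4$ fraction of $S'$, replace $S'$ by its intersection with that ball and update $\rho$ and $z$.

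After $J$ steps we would have $|S'|>1$ and $\rho\le\eps e^{-J\vartheta^2/2}<\delta/2$, which contradicts the separation. So the process stops earlier, with $|S'|>1$ and $\delta/2\le\rho\le1$.

Put $m=\lfloor A/(4\rho)\rfloor$. Then $1\le m\le A/(2\delta)$ and $A/2\le4m\rho\le A$, so $v=2m(a-b)$ is symmetric with $\|v\|_2\le A$. By the stopping rule, $\|a-b\|_2\ge\sqrt3\rho/2$ with probability at least $1-\beta/4$. Hence $\E\|v\|_2^2\ge(1-\beta/4)\cdot3A^2/64\ge A^2/32$.

Finally, let $u$ be a unit vector. The points $a\in S'$ with $\ip{a-z,u}>\vartheta\rho$ lie in the ball of radius $\rho\sqrt{1-\vartheta^2}$ around $z+\vartheta\rho u$, so they form at most a $\beta/4$ fraction of $S'$. Applying this to $\pm u$ and to both $a$ and $b$, we get
\[
|\ip{v,u}|\le4m\vartheta\rho\le1/A
\]
with probability at least $1-\beta$. \qed

\section{Conclusions}

Consistent estimation under realizable contamination does not depend on knowing the distribution. Symmetry and lighter-than-exponential tails are enough, and they also give polynomial-time algorithms. With bounded covariance alone, symmetry still leaves only polynomially many candidates.

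Several questions remain open. We do not know whether the list of Theorem~\ref{thm:list} can be computed in polynomial time, or whether its exponent can be lowered from $K^4\log K$ to $K^2$. The exponent in Theorem~\ref{thm:main} is nearly optimal among SQ algorithms for subgaussian tails, but we have no matching computational lower bound for tails strictly between Gaussian and exponential.

\appendix

\section{Additional Discussion of Related Work}

\paragraph{Realizable contamination} The closest works are \cite{DKP} and \cite{VPHK}, and we take from them the idea of using high moments in place of tail probabilities. The second also treats Gaussian covariance estimation and regression with Gaussian noise. For that regression problem it needs only a number of samples linear in the dimension, which Theorem~\ref{thm:reg} does not match. The paper \cite{MVGS} constructs univariate confidence intervals that adapt to an unknown $\eps$, for Gaussians and for classes defined by a tail condition or by symmetry. Our results assume that a bound on $\eps$ is known and that samples are deleted as a whole. When coordinates can be deleted individually, error well below $\eps$ requires exponentially many samples even for Gaussians \cite{CKK}.

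\paragraph{Sensitivity analysis and privacy} A symmetric distribution whose signs are biased by a bounded factor is the null hypothesis in Rosenbaum's model for matched pairs \cite{Ros}. Howard and Pimentel \cite{HP} showed that a scalar effect with light-tailed noise can be detected under any bounded amount of such bias. This is the one-dimensional precursor of our identification argument.

Bounded likelihood ratios under translation also define additive noise mechanisms in differential privacy. Iterating a translation is the group privacy argument, and the distribution in Theorem~\ref{thm:lower}(a) is the geometric mechanism \cite{GRS}. Lower bounds on such noise in high dimensions are classically proved by packing and volume arguments \cite{HT}. Proposition~\ref{prop:test} instead combines Tweedie's formula for the posterior mean with a weighted form of the duality between the Gaussian Sobolev spaces $H^1$ and $H^{-1}$.

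\paragraph{Robust statistics} Under arbitrary outliers, the algorithms of \cite{HL18,KSS} exploit higher moments when these have sum-of-squares certificates. Such certificates exist for subgaussian \cite{DHPT} and log-concave \cite{Sto} distributions, while \cite{HL19} gives evidence that moment bounds alone cannot be exploited in general. Symmetry was used for robust location estimation in \cite{NST}. Arbitrary outliers impose an error floor of order $\eps$ even for Gaussians, so guarantees in that model do not yield consistency in ours. Comparing the low-degree moments of one sample with those of another also appears in learning under covariate shift \cite{GSSV}. Outputting a list and resolving it with a few trusted samples follows \cite{CSV}.

\section{Sample Complexity Upper Bound}\label{app:samples}

\begin{theorem}
In the setting of Theorem~\ref{thm:main} with $q\ge L$, a computationally inefficient estimator achieves error $O(\sigma L/q)$ with probability at least $0.9$ from $d\,e^{O(q)}/\eps^2$ samples.
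\end{theorem}

\begin{proof}
Let $m=\lceil q/L\rceil\le2q/L$ and $\eta=e^{-4q}/(16m)$. By the VC inequality, $O(d/\eta^2)$ samples give $|\widehat Q(H)-Q(H)|\le\eta$ for all closed halfspaces $H$ with probability at least $0.9$. Output any $\theta$ such that
\[
\widehat Q(2\theta-H)\le e^L\widehat Q(H)+2e^L\eta\qquad\text{for all }H .
\]
The point $\mu$ qualifies, because $Q(2\mu-H)\le P(H)\le e^LQ(H)$. Every $\theta$ that qualifies satisfies
\[
P(2\theta-H)\le e^{2L}\big(P(H)+4\eta\big).
\]

Translate so that $\mu=0$, and suppose $\theta\ne0$. Put $v=\theta/\|\theta\|_2$, $s=2\|\theta\|_2$ and $\Phi(t)=\Pr[\ip{v,X}\ge t]$. The halfspace $H=\{x:\ip{v,x}\ge t+s\}$ and the symmetry of $P$ give $\Phi(t)\le e^{2L}(\Phi(t+s)+4\eta)$. Iterating $m$ times,
\[
\tfrac12\le\Phi(0)\le e^{4q}\big(\Phi(ms)+4m\eta\big)\le e^{4q}\Big(\frac\sigma{ms}\Big)^q+\tfrac14 .
\]
Hence $s\lesssim\sigma/m\le\sigma L/q$.
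\end{proof}

For symmetric subgaussian distributions this gives error $O(L/\sqrt{\log(n\eps^2/d)})$ once the logarithm exceeds a large multiple of $1+L$. This matches the lower bound that \cite{VPHK} prove for the spherical Gaussian alone.

\end{document}
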